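# Can Users Fix Matrix Completion? What a Rating Scale Lets a Suppressed Minority Do for Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Fedorova, Kitch and Podimata showed that majority users can rescue a suppressed minority by uprating its content. Their recommender is a truncated SVD of the full ratings matrix, which stands in for rank minimization from randomly observed ratings. We study collective action against rank minimization itself. Here no majority collective can rescue many communities of picky users unless the platform observes a constant fraction of their ratings. The minority, however, can rescue itself, and its power is set by the number of levels on the rating scale. Suppose that $N$ niche items, each somebody's favorite, form a constant fraction of the catalog. With $q\ge3$ levels, we give a strategy under which every minimum-rank completion recommends every user her favorite, after $O(N^{1/(q-1)}\log N)$ observations per user for polynomially many users. Honest picky users need $\Omega(N)$ observations, so five stars buy a fourth root. We prove that the exponent $1/(q-1)$ is optimal in the worst case over instances, against all strategies of all users. Finally, every successful strategy must give the platform engagement inversely proportional to its exploration rate.

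## 1 Introduction

Users who believe that a recommendation system (RecSys) neglects a community sometimes organize to engage with that community's content. Fedorova, Kitch and Podimata [11] gave this practice a theory. They begin with matrix completion (MC), where a learner observes random ratings and recommends from a matrix of minimum rank that fits them. Because that problem is hard to analyze, they replace it with a learner that truncates the SVD of all reported ratings. Against this learner, majority users can help *picky* users, who like a single niche item, by uprating that item. The authors suggest that a similar effect should occur in MC.

The replacement removes one difficulty. The SVD learner computes a user's recommendation from her entire row, so it is enough to make her favorite item count as important. An MC learner sees a few random entries of her row, and her favorite is rarely among them. Other people's ratings cannot tell it which item she likes. Her own ratings of *other* items could, but only in a form that an unmodified learner will decode. This leads to two questions.

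> **(Q1)** *Who can fix rank minimization, and with how little exploration?*
>
> **(Q2)** *Which design choices of the platform govern this, and what does the platform gain?*

### 1.1 Our Contributions

**Model.** In Section 2 we keep the users and the recommendation rule of [11] and restore their rank-minimizing learner. Each user is probed on about $d$ random items. We also make explicit that ratings come from a scale with $q$ levels.

**Informal results: Users.** Majority allies can compensate for a minority having few members, but not for its members liking few items (Propositions 3.1 and 3.2).

Our main result is that the minority can help itself. For three levels, place the $N$ niche items on a square grid. Each minority user rates her favorite $2$, the other items in its row or column $1$, and everything else $0$. These reports have rank $O(\sqrt N)$ and peak at each user's favorite, so the learner finds the favorite without observing it. With $q$ levels, a grid of dimension $q-1$ lets $d$ probes serve about $d^{q-1}$ communities (Theorem 3.3).

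When communities are large, no strategy can guarantee more (Theorem 3.4). For $N$ equally large picky communities, the probes per user needed to serve everyone are as follows, up to a logarithmic factor.

| Minority behavior | Probes per user |
|---|---|
| Honest, with any majority collective | $N$ |
| Strategic, like button | $N$ |
| Strategic, three levels | $N^{1/2}$ |
| Strategic, five stars | $N^{1/4}$ |
| Strategic, $q$ levels | $N^{1/(q-1)}$ |

**Informal results: Platform.** Our strategy needs no altruism and is an approximate strong equilibrium. The engagement it generates is unavoidable up to a logarithmic factor (Section 4).

### 1.2 Related works

**Strategic users and collective action.** Hardt et al. [14] introduced algorithmic collective action, and [11] is the closest work to ours. Haupt et al. [16] show that minority users may exaggerate their tastes in order to be recognized. Rastegarpanah et al. [20] add artificial users to improve a factorization model, and Gamba et al. [12] study reporting incentives in latent factor models. We know of no earlier result relating the rating scale to the exploration that strategic users require.

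**Matrix completion.** Nuclear norm minimization recovers incoherent matrices [5, 7], now at the optimal rate [15, 23]. Pimentel-Alarcón et al. [19] give uniqueness conditions for generic low-rank matrices, and Kelner et al. [17] complete most rows and columns of an arbitrary one. These works take the matrix as given, while our users choose it. Their reports are far from generic, and we need uniqueness among all matrices of no greater rank. We prove this auxiliary fact by adapting the sparse-basis counting of Golovnev, Regev and Weinstein [13] and Alon et al. [2].

**Low rank and few values.** It is well known that a few real dimensions can make many items reachable; see [3, 9] for related geometry. The relation between rank and the number of distinct entries comes from few-distance sets and the polynomial method [1, 4, 18]. Our grid is the classical Hamming scheme, and Lemma 3.5 is a standard argument from that literature. Pattern counting was applied to MC in [22]. Our contribution is to show that this rank bound governs the game, even though users may report matrices of high rank and the learner may output values off the scale.

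## 2 Model & Preliminaries

**Notation.** There are $m\ge2$ users and $n\ge2$ items. We write $\mathbf X[U,J]$ for the submatrix on rows $U$ and columns $J$. A *row basis* is a set of row indices whose rows form a basis of the row space, and column bases are defined likewise. The symbols $C_0,C_1,C_2$ denote sufficiently large absolute constants.

### 2.1 The game

**Preferences.** True preferences form a nonnegative majority-minority matrix with no zero row,
$$\mathbf R^\star=\begin{pmatrix}\mathbf A&0\\0&\mathbf B\end{pmatrix}.$$
The $N$ columns of $\mathbf B$ are the *niche* items. Each minority user $u$ has a unique favorite $g(u)$, and the users sharing a favorite form a *community*. We make no assumption on the rank of $\mathbf B$.

**Reports.** Before exploration, users choose a reported matrix $\widetilde{\mathbf R}$. Minority reports lie on the scale $\{0,\dots,q-1\}$. Majority reports may be arbitrary nonnegative reals, as in [11].

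**Learning phase.** Each entry is observed independently with probability $p>0$. Let $\Omega$ be the observed set, let $\Omega_u$ be the items on which $u$ is probed, and let $d=pn$. The learner takes a minimizer of
$$\min_{\mathbf X\in\mathbb R^{m\times n}}\operatorname{rank}\mathbf X\quad\text{subject to}\quad x_{u,i}=\tilde r_{u,i}\ \ \forall (u,i)\in\Omega. \tag{1}$$
We call any minimizer a *solution*. Users do not control which one the learner takes, so a strategy *guarantees* an outcome if the outcome holds under every solution. This includes the sparsest solution, on which [11] focuses.

**Recommendation phase.** Each user is shown an item that maximizes her row of the solution. As in [11], ties are broken by popularity and then at random. We use one random order for all users, which does not change the distribution of anyone's recommendation. Ties are therefore broken by a common *priority order*. A user is *served* if she is shown one of her true top items.

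### 2.2 When are reports learned exactly?

**Definition 1 (Redundancy).** For a nonzero matrix $\mathbf R$, let $t(\mathbf R)$ be the largest $t$ such that $\mathbf R$ has $t$ disjoint row bases and $t$ disjoint column bases.

**Lemma 2.1 (Redundant reports are learned).** *Let $\tau=\lceil C_0\log(mn)/p\rceil$. If $t(\widetilde{\mathbf R})\ge\tau$, then $\widetilde{\mathbf R}$ is the unique solution with probability at least $1-1/(mn)$.*

The proof is in Appendix B. Our positive results require that the platform explore enough to learn its majority.

**Assumption 1 (Learnable majority).** $t(\mathbf A)\ge\tau$.

By Fact A.2, this holds for a $\mu$-incoherent $\bar m\times\bar n$ block of rank $k$ once $p$ is a large constant times $\mu k\log(mn)/\min(\bar m,\bar n)$, which is the usual rate for MC.

## 3 Who can fix the learner?

### 3.1 What allies can and cannot do

Suppose first that minority tastes are spread over many items but held by too few people. Allies can then supply the missing examples, which supports the intuition in [11].

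**Proposition 3.1 (Allies help a minority with broad tastes).** *Suppose that Assumption 1 holds and $\mathbf B$ has $\tau$ disjoint column bases. Take any $\tau\operatorname{rank}\mathbf B$ majority users outside some $\tau$ disjoint row bases of $\mathbf A$. By uprating niche items, they can guarantee that everyone is served, with probability at least $1-1/(mn)$.*

A picky item lies in every column basis, so this does not cover the users whom [11] aims to help. For them there is a basic obstruction.

**Proposition 3.2 (Allies cannot speak for picky users).** *Let $f_{\max}$ be the largest community size, and suppose that the minority reports $L$ nonzero ratings in total. Whatever the majority reports, a sparsest solution serves at most $pL+f_{\max}$ minority users in expectation.*

The reason is that all users whose probes show only zeros receive the same default item. With $N$ equal communities of honest picky users, the expected fraction served is at most $p+1/N$, even if the entire majority joins the collective. Both propositions are proved in Appendix C.1.

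### 3.2 A strategy for the minority

A picky user must therefore rate items she does not like. Our strategy makes those ratings describe the item she does like.

**Theorem 3.3 (The minority can serve itself).** *Suppose that Assumption 1 holds, and let $s=q-1\ge2$. Let $\mathcal K$ be a set of $K\ge2^s$ niche items, each the favorite of at least $f$ users. If*
$$p\cdot\min(fK,N)\ \ge\ C_1\,s\,K^{1/s}\log(mn),$$
*then the minority has a strategy with the following property when the majority is honest. With probability at least $1-1/(mn)$, the solution is unique, serves every majority user, and shows every minority user a best item for her in $\mathcal K$.*

*In particular, if $N\ge2^s$ and every niche item is somebody's favorite, everyone is served once $pN\ge C_1sN^{1/s}\log(mn)$.*

We give each item of $\mathcal K$ an address with $s$ digits. A user rates an item by the number of digits it shares with the address of her favorite. Only her favorite receives the top rating, and the reports have rank $O(sK^{1/s})$. Appendix C.2 chooses the addresses so that Lemma 2.1 applies. Once the addresses are public, a user needs no information about anyone else.

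**Remark (A polynomial-time learner).** The strategy does not depend on the learner solving an NP-hard problem. Chen et al. [7] show that nuclear norm minimization recovers an $M\times M$ matrix with high probability if its row and column leverage scores are at most $\lambda$ and $p$ is a large constant times $\lambda\log^2M$. When $K=N$ is a perfect $s$-th power, our minority block has leverage scores at most $sN^{1/s}/N$ (Appendix C.2). Padding with zeros makes the matrix square. The same exponent is thus achievable against that learner, provided the majority block also meets the leverage condition.

### 3.3 No strategy has a better exponent

Users need not aim at exact recovery. They could report a matrix of high rank and hope that the learner interpolates it with off-scale values that peak in the right places. The next theorem limits this possibility too.

**Theorem 3.4 (Limit of collective action).** *Let $q\ge2$ and $D=\lceil 6d+2\log_2(mn)\rceil$. Fix any reports. With probability at least $1-2/(mn)$, there is a solution under which, for every priority order, all but $C_2\,nD^3(\log n)/p$ of the served minority users belong to at most*
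$$\binom{D+q-1}{q-1}$$
*communities.*

By conditioning on the reports, the theorem also covers randomized and correlated strategies. Its algebraic ingredient is the following bound.

**Lemma 3.5 (Few levels, few winners).** *Fix a priority order and an $r$-dimensional subspace $V\subseteq\mathbb R^n$. At most $\binom{r+q-1}{q-1}$ items are the top choice of a vector in $V\cap\{0,\dots,q-1\}^n$.*

To prove the theorem, we take the row space $V$ of a solution and divide the users into three kinds. If a user's probes do not determine a vector of $V$, her row can be changed, without raising the rank, so that she is not served. If they do and her report lies in $V$, Lemma 3.5 applies. The remaining users are *lucky*: their reports lie outside $V$, but their probes did not reveal this. The main step shows that no subspace consistent with the data has many lucky users, even though $V$ depends on the probes. The proofs are in Appendix C.3.

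Together, the two theorems determine the trade-off between exploration and coverage.

**Corollary 3.6 ($d$ probes serve about $d^{q-1}$ communities).** *Fix $q\ge3$. Consider instances with $n\le2N$ and $m\le N^{O(1)}$ in which every niche item is the favorite of exactly $f\ge N^2\log N$ users. Suppose that Assumption 1 holds and that $d$ is at least a sufficiently large constant times $\log N$. Then the largest fraction $\phi$ of the minority whose service can be guaranteed with probability at least $1/2$ satisfies*
$$\Omega\!\left(\min\left\{1,\frac{(d/\log N)^{q-1}}{N}\right\}\right)\ \le\ \phi\ \le\ O\!\left(\frac{d^{\,q-1}}{N}\right).$$
*The upper bound also holds for $q=2$ if $f\ge N^3\log N$.*

## 4 What does self-help mean for the platform?

The number of rating levels plays no role in Proposition 3.2, so a finer scale does not lift the barrier facing honest picky users. For strategic users it sets the exponent. A platform that replaces five stars with a like button raises the exploration they need from about $N^{1/4}$ probes to about $N$.

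The platform also benefits under both utilities considered in [11], personalization accuracy and engagement. Engagement is the sum of reported ratings.

**Proposition 4.1 (Stability and engagement).** *Suppose that the conditions of Theorem 3.3 hold with $K=N$, and let $m'$ be the number of minority users.*

1. *Under the strategy of that theorem, accuracy is maximal with probability at least $1-1/(mn)$. No deviation by any coalition raises any user's expected utility by more than a $1/(mn)$ fraction of her top rating.*
2. *If any reports lead a sparsest solution to serve at least $m'/2$ minority users in expectation, then the minority's engagement is at least $(m'/2-f_{\max})/p$.*
3. *If $N$ is a perfect $s$-th power and $p$ is the smallest rate allowed by Theorem 3.3, our strategy has engagement $O(s^2\log(mn)/p)$ per minority user.*

The proof is in Appendix D. Fedorova et al. observe that their protest strategy raises engagement. Part 2 shows that in MC every successful strategy for a diverse minority needs $\Omega(1/p)$ engagement per member. The less the platform explores, the more its neglected users must give it.

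## 5 Discussion

Under the SVD abstraction, a picky minority can be rescued by its allies. Under rank minimization it must act for itself, and the rating scale determines how much it can achieve.

**Assumptions and limitations.** Our bounds on the number of probes differ by a logarithmic factor. The positive results assume an exactly low-rank majority and the participation of the whole minority, since exact rank minimization is sensitive to stray ratings.

Theorem 3.4 concerns guarantees over all solutions. It does not rule out a better outcome under a particular selection rule, including the sparsest one. Its exceptional term is negligible only for large communities. For strategies that work by making $\widetilde{\mathbf R}$ the unique solution, there are no lucky users, and the bound holds for communities of any size.

**Future work.** We do not know whether small communities can beat the exponent through inexact completion. It is also open how much users gain by adapting their answers to the probes, and how many non-participants a noise-tolerant learner can absorb.

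# Supplementary Material

## A Known tools

**Fact A.1 (Zero patterns [21]).** A list of $M$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $\binom{M\Delta+v}{v}\le(M\Delta+1)^v$ zero patterns. A zero pattern records which polynomials vanish at a given point.

**Fact A.2 (Base packing [10]).** A finite family of vectors contains $t$ disjoint bases of its span if and only if deleting any $y$ of them lowers the rank by at most $y/t$.

We use the following consequence. The *row leverage scores* of a matrix are the diagonal entries of the orthogonal projection onto its column space. If they are all at most $\lambda$, there are $\lfloor1/\lambda\rfloor$ disjoint row bases. Indeed, if deleting a set $Y$ of rows lowers the rank by $\delta$, the column space has a $\delta$-dimensional subspace supported on $Y$. The scores in $Y$ then sum to at least $\delta$, so $\delta\le\lambda|Y|$. The same holds for columns.

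**Fact A.3 (Skeleton formula; see [8]).** If $H$ is a row basis and $I$ is a column basis of $\mathbf X$, then $\mathbf X[H,I]$ is invertible and
$$\mathbf X=\mathbf X[:,I]\,\mathbf X[H,I]^{-1}\,\mathbf X[H,:].$$
For rank zero, the empty matrix product is zero and the empty determinant is one.

## B Supplementary material for Section 2

**Proof of Lemma 2.1.** Write $\mathbf R=\widetilde{\mathbf R}$, $\rho=\operatorname{rank}\mathbf R$ and $t=t(\mathbf R)$. Fix disjoint row bases $H_1,\dots,H_t$ and disjoint column bases $I_1,\dots,I_t$. To each competitor $\mathbf X\ne\mathbf R$ of rank at most $\rho$, we attach a set of entries on which it differs from $\mathbf R$. We then show that $\Omega$ meets all these sets.

Given $\mathbf X$, choose rows $U$ and columns $J$ to minimize
$$\tfrac t2\operatorname{rank}\mathbf X[U,J]+|U^c|+|J^c|.$$
Put $z=|U^c|+|J^c|$ and $\delta=\rho-\operatorname{rank}\mathbf X[U,J]$. Let $F$ be the set of entries of $U\times J$ where $\mathbf X$ and $\mathbf R$ differ, and let $w=|F|$. Minimality has two consequences.

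- **(M1)** $z\le t\delta/2$, by comparison with the full matrix.
- **(M2)** Deleting $y$ rows or columns from $\mathbf X[U,J]$ lowers its rank by at most $2y/t$.

For $a,b\in[t]$, let $\kappa_{ab}$ be the number of entries of $F$ in the rows $H_a$ plus the number in the columns $I_b$.

**Claim B.1.** *We have $z\le w/t$ and $w\ge t/2$. Moreover, some pair $(a,b)$ satisfies*
$$\kappa_{ab}\le 2w/t\qquad\text{and}\qquad\operatorname{rank}\mathbf X[H_a\cap U,I_b\cap J]\ge\rho-2w/t.$$

*Proof.* Each $\mathbf R[H_a,I_b]$ has rank $\rho$. Deleting a row, deleting a column, or changing an entry lowers the rank by at most one. Hence $\operatorname{rank}\mathbf X[H_a\cap U,I_b\cap J]\ge\rho-e_{ab}$, where
$$e_{ab}=|F\cap(H_a\times I_b)|+|H_a\setminus U|+|I_b\setminus J|.$$
In particular $\delta\le e_{ab}$. Averaging over $(a,b)$ and using (M1) gives
$$\delta\le w/t^2+z/t\le w/t^2+\delta/2.$$
Thus $\delta\le2w/t^2$ and $z\le w/t$.

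The average of $\kappa_{ab}$ is at most $2w/t$. Choose a pair with $\kappa_{ab}\le2w/t$. For this pair, $e_{ab}\le\kappa_{ab}/2+z\le2w/t$.

Finally, if $w<t/2$, the integers $z$ and $\kappa_{ab}$ are zero. Then $\mathbf X$ agrees with $\mathbf R$ on all rows in $H_a$ and all columns in $I_b$. Since $\operatorname{rank}\mathbf X\le\rho$, these are also bases of $\mathbf X$. Fact A.3 gives $\mathbf X=\mathbf R$, a contradiction. ∎

**Claim B.2.** *For this pair $(a,b)$, the matrix $\mathbf X[U,J]$ has a row basis $H$ and a column basis $I$ such that $|H\triangle H_a|\le4w/t$, $|I\triangle I_b|\le4w/t$, and at most $6w/t$ entries of $F$ lie in the rows $H$ or the columns $I$.*

*Proof.* Let the weight of a row be its number of entries in $F$. List the rows of $\mathbf X[U,J]$ by nonincreasing weight. Let $G$ consist of the rows that are not in the span of the later rows. Then $G$ is a row basis.

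The number of members of $G$ among the first $y$ rows equals the rank lost by deleting those rows. By (M2), this is at most $2y/t$. Apply this bound to the rows of weight at least $j$, and sum over $j\ge1$. It follows that $G$ has total weight at most $2w/t$.

Take a maximal independent subset of the rows $H_a\cap U$ of $\mathbf X[U,J]$. By Claim B.1 it has at least $\rho-2w/t$ members. Extend it to a basis $H$ using rows of $G$. Since $|H|\le\rho$, we have $|H\triangle H_a|\le4w/t$. The weight of $H$ is at most that of $H_a$ plus $2w/t$.

Construct $I$ in the same way. The combined weight is at most $\kappa_{ab}+4w/t\le6w/t$. ∎

**Claim B.3.** *As $\mathbf X$ varies, at most $(mn)^{cw/t}$ sets $F$ of size $w$ arise, for an absolute constant $c$.*

*Proof.* Let $F_0$ be the part of $F$ in the rows $H$ or the columns $I$. Record
$$(a,b),\quad U^c,\quad J^c,\quad H\triangle H_a,\quad I\triangle I_b,\quad F_0.$$
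Each of the five sets has $O(w/t)$ elements. Also $t^2\le mn$ and $w/t\ge1/2$. There are therefore $(mn)^{O(w/t)}$ records.

A record determines $U,J,H,I$. It also determines $\mathbf X[U,I]$ and $\mathbf X[H,J]$, except for the entries in $F_0$, which we treat as variables. By Fact A.3, $F$ is the support of
$$\mathbf X[U,I]\operatorname{adj}(\mathbf X[H,I])\,\mathbf X[H,J]-\det(\mathbf X[H,I])\,\mathbf R[U,J].$$
The entries of this matrix are at most $mn$ polynomials of degree at most $\rho+1$ in at most $6w/t$ variables. Fact A.1 leaves $(mn)^{O(w/t)}$ supports for each record. ∎

If a competitor agrees with $\mathbf R$ on $\Omega$, its set $F$ misses $\Omega$. A fixed set of size $w$ does so with probability at most $e^{-pw}$. Take $C_0\ge\max(2c,8)$. Since $pt\ge C_0\log(mn)$, the failure probability is at most
$$\sum_{t/2\le w\le mn}(mn)^{cw/t}e^{-pw}\ \le\ mn\,e^{-pt/4}\ \le\ \frac1{mn}.\qquad∎$$

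## C Supplementary material for Section 3

### C.1 Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1.** Divide the allies into $\tau$ teams of size $\operatorname{rank}\mathbf B$, and fix a row basis of $\mathbf B$. Every ally keeps her ratings of popular items. On niche items, the members of each team report $\eta$ times the rows of this basis, one row per member. Choose $\eta>0$ small enough that no ally's top items change.

The non-allies span the row space of $\mathbf A$. The row space of $\widetilde{\mathbf R}$ is therefore the direct sum of the row spaces of $\mathbf A$ and $\mathbf B$. A team together with one of the reserved row bases of $\mathbf A$ is a row basis of $\widetilde{\mathbf R}$. A column basis of $\mathbf A$ together with one of $\mathbf B$ is a column basis. Thus $t(\widetilde{\mathbf R})\ge\tau$, and Lemma 2.1 applies. Every row of $\widetilde{\mathbf R}$ has the same maximizers as the true row. ∎

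**Proof of Proposition 3.2.** Suppose that all probes of a minority user show zero. Replacing her row by zero preserves feasibility and does not raise the rank, so her row is zero in a sparsest solution. All such users are shown the first item in the priority order, and at most $f_{\max}$ of them are served. Every other minority user has an observed nonzero rating. The expected number of such ratings is $pL$. ∎

### C.2 Proof of Theorem 3.3

Let $h=\lceil K^{1/s}\rceil\le2K^{1/s}$. For an address $x\in[h]^s$, let $\varphi(x)\in\{0,1\}^{sh}$ be the concatenation of the unit vectors $e_{x_1},\dots,e_{x_s}$. Then $\langle\varphi(x),\varphi(x')\rangle$ counts the positions where $x$ and $x'$ agree.

These vectors span the space $W$ of vectors whose $s$ blocks have equal sums. Its dimension is $r=s(h-1)+1\le sh$. Since $K\ge2^s$, we have $s(h-1)<sK^{1/s}\le K$, and so $r\le K$.

**Claim C.1.** *There are $K$ distinct addresses whose vectors contain $\lfloor K/r\rfloor$ disjoint bases of $W$.*

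*Proof.* Consider the matrix whose rows are all $h^s$ vectors $\varphi(x)$. Permuting the symbols in each position acts transitively on its rows and preserves its column space. Its row leverage scores are therefore equal. They sum to $r$, so each is $r/h^s$. Fact A.2 gives $\lfloor h^s/r\rfloor\ge\lfloor K/r\rfloor$ disjoint bases. Keep $\lfloor K/r\rfloor$ of them and add further addresses until there are $K$. ∎

**The strategy.** Assign these addresses $x(j)$ to the items $j\in\mathcal K$, and set $\psi_j=\varphi(x(j))$. To the other $N-K$ niche items, assign the standard unit vectors of $\mathbb R^{sh}$ in cyclic order as their vectors $\psi_j$.

Each minority user $u$ chooses a best item $i(u)$ for her in $\mathcal K$. She rates popular items $0$ and reports
$$\tilde r_{u,j}=\langle\psi_{i(u)},\psi_j\rangle$$
on each niche item $j$. These ratings lie in $\{0,\dots,s\}$. Since $s\ge2$, the value $s$ occurs only at $j=i(u)$.

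**Redundancy.** The users' vectors $\psi_{i(u)}$ span $W$. So do the orthogonal projections of the items' vectors onto $W$. The reported minority block therefore has rank $r$. A set of rows is a basis exactly when its vectors form a basis of $W$, and a set of columns is a basis exactly when its projected vectors do.

Every address is used by at least $f$ users. Hence the number of disjoint row bases is at least
$$f\lfloor K/r\rfloor\ge \frac{fK}{2r}.$$
Each complete cycle of unit vectors contains a column basis. Hence the number of disjoint column bases is at least
$$\lfloor K/r\rfloor+\left\lfloor\frac{N-K}{sh}\right\rfloor\ge \frac N{sh}-2.$$
Both numbers are at least $\min(fK,N)/(4sK^{1/s})-2$, which is at least $\tau$ when $C_1$ is large enough.

The matrix $\widetilde{\mathbf R}$ is block diagonal, so Assumption 1 gives $t(\widetilde{\mathbf R})\ge\tau$. By Lemma 2.1 it is the unique solution with probability at least $1-1/(mn)$. Each majority user then receives a true top item, and each minority user $u$ receives $i(u)$. The last sentence of the theorem is the case $K=N$ and $f=1$. ∎

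For the remark following the theorem, let $K=N=h^s$. The column leverage scores of the minority block equal $r/N$ by the symmetry in Claim C.1. Its row scores are at most $r/N$, because every address is used and repeating rows cannot raise a leverage score.

### C.3 Proofs of Lemma 3.5, Theorem 3.4 and Corollary 3.6

**Proof of Lemma 3.5.** Choose vectors $\gamma_1,\dots,\gamma_n\in\mathbb R^r$ such that every $y\in V$ has the form $y_i=\langle c,\gamma_i\rangle$ for some $c$. Let $i_1,\dots,i_k$ be the items that occur as top choices, listed from highest priority to lowest. Choose an on-scale vector $y^{(a)}\in V$ with top choice $i_a$, and let $c_a$ be its coefficient vector. The tie-breaking rule implies that $y^{(a)}_{i_b}<y^{(a)}_{i_a}$ whenever $b<a$. Define
$$P_a(\gamma)=\prod_{\substack{v\in\{0,\dots,q-1\}\\ v<y^{(a)}_{i_a}}}\bigl(\langle c_a,\gamma\rangle-v\bigr).$$
Then $P_a(\gamma_{i_a})\ne0$, while $P_a(\gamma_{i_b})=0$ for $b<a$. The evaluation matrix is triangular with nonzero diagonal, so $P_1,\dots,P_k$ are linearly independent. They have degree at most $q-1$ in $r$ variables, which gives $k\le\binom{r+q-1}{q-1}$. ∎

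**Proof of Theorem 3.4.** Let $y_u$ be the row reported by minority user $u$. For a subspace $V\subseteq\mathbb R^n$ and a set $S\subseteq[n]$, we use the following terms.

- $V$ *fits* $y_u$ on $S$ if some vector of $V$ agrees with $y_u$ on $S$.
- $S$ *pins* $V$ if no nonzero vector of $V$ vanishes on $S$.
- User $u$ is *lucky* for $V$ if $y_u\notin V$, yet $V$ fits $y_u$ on $\Omega_u$ and $\Omega_u$ pins $V$.

Call $V$ *consistent* if it fits $y_u$ on $\Omega_u$ for every minority user. Put $\theta=p/(D+1)$.

**Claim C.2.** *Fix $V$ of dimension $r\le D$. The probability that $V$ is consistent and has at least $\ell$ lucky users is at most $e^{-\theta\ell/2}$.*

*Proof.* If $p=1$, nobody is lucky, so assume $p<1$. Fix $u$ with $y_u\notin V$, and let $V^+=V+\operatorname{span}(y_u)$.

Let $S$ be a probe set that makes $u$ lucky. A unique $x\in V$ agrees with $y_u$ on $S$. Let $j$ be the first coordinate where $x_j\ne y_{u,j}$. Then $j\notin S$, and $V$ does not fit $y_u$ on $T=S\cup\{j\}$.

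The map $S\mapsto T$ is at most $(r+1)$-to-one. To see this, note that $T$ pins $V^+$, because it pins $V$ and $V$ does not fit $y_u$ on it. Fix a subset $T_0\subseteq T$ of size $r+1$ that pins $V^+$. No preimage $S=T\setminus\{j\}$ pins $V^+$, since its vector $x-y_u$ vanishes there. Hence $j\in T_0$.

Also $\Pr[\Omega_u=T]=\frac p{1-p}\Pr[\Omega_u=S]$. Summing over $S$ gives
$$\Pr[V\text{ does not fit }y_u\text{ on }\Omega_u]\ \ge\ \theta\,\Pr[u\text{ is lucky}].$$
This inequality is trivial when $y_u\in V$.

Define $Z_u=0$ if $V$ does not fit $y_u$ on $\Omega_u$, $Z_u=1+\theta$ if $u$ is lucky, and $Z_u=1$ otherwise. The inequality says that $\mathbb E Z_u\le1$. The $Z_u$ are independent, so Markov's inequality for $\prod_uZ_u$ bounds the probability in the claim by $(1+\theta)^{-\ell}\le e^{-\theta\ell/2}$. ∎

**Claim C.3.** *With probability at least $1-1/(mn)$, every consistent subspace of dimension at most $D$ has at most $C_2nD^3(\log n)/p$ lucky users.*

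*Proof.* Represent an $r$-dimensional subspace by an $r\times n$ basis matrix $\mathbf G$. Let $\mathbf G_u$ be $\mathbf G$ with the row $y_u$ appended. Record which $r\times r$ minors of $\mathbf G$ vanish, and which $(r+1)\times(r+1)$ minors of each $\mathbf G_u$ vanish.

This record determines whether $y_u\in V$. It also determines the column bases of $\mathbf G$ and of each $\mathbf G_u$, and therefore the rank of every set of their columns. A set $S$ pins $V$ exactly when $\mathbf G[:,S]$ has rank $r$. The subspace fits $y_u$ on $S$ exactly when $\mathbf G[:,S]$ and $\mathbf G_u[:,S]$ have equal rank. Thus subspaces with the same record define the same event in Claim C.2.

The minors are at most $(m+1)n^{D+1}$ polynomials of degree at most $D$ in at most $Dn$ variables. Since $D\ge\log m$, Fact A.1 bounds the number of records, over all $r\le D$, by $\exp(O(nD^2\log n))$. Apply Claim C.2 to one representative of each record, with $\ell=C_2nD^3(\log n)/p$, and take a union bound. ∎

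A binomial variable of mean $d$ is at least $D\ge6d$ with probability at most $2^{-D}$ [6]. So, with probability at least $1-1/(mn)$, every user has at most $D$ probes. Assume this event and the event of Claim C.3.

Take any solution $\mathbf X$, and let $V$ be its row space, which is consistent. If $V$ contains only constant vectors, everyone is shown the same item and we are done.

Otherwise, consider each minority user $u$ whose probes do not pin $V$. Some nonconstant $v\in V$ vanishes on $\Omega_u$. Indeed, if $\Omega_u$ is nonempty, every nonzero vector vanishing on it is nonconstant. If it is empty, any nonconstant vector of $V$ will do. Choose $j$ with $v_j\ne v_{g(u)}$. Add a multiple of $v$ to her row so that item $j$ scores strictly higher than $g(u)$.

The modified matrix agrees with the observations and has all its rows in $V$, so it is also a solution. Under it, every served minority user has probes that pin $V$. If there is any such user, then $\dim V\le D$. By Claim C.3, at most $C_2nD^3(\log n)/p$ of these users are lucky. Each of the others has $y_u\in V$, so her completed row equals $y_u$. By Lemma 3.5, these users are shown at most $\binom{D+q-1}{q-1}$ distinct items. They are served, so they belong to at most that many communities. ∎

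**Proof of Corollary 3.6.** For the lower bound, apply Theorem 3.3 with $s=q-1$ and
$$K=\min\left\{N,\left\lfloor\left(\frac{pN}{C_1s\log(mn)}\right)^s\right\rfloor\right\}.$$
Here $pN\ge d/2$ and $fK\ge N$, and the assumption on $d$ gives $K\ge2^s$. The fraction served is $K/N$.

For the upper bound, $D=O(d)$ and $1/p=n/d$. Theorem 3.4 gives a solution that serves at most
$$O(fd^{\,q-1}+N^2d^2\log N)$$
of the $fN$ minority users. Under the stated lower bounds on $f$, the first term dominates, using $d\le2N$ when $q=2$. ∎

## D Supplementary material for Section 4

**Proof of Proposition 4.1.** By Theorem 3.3, all users receive their highest possible utility with probability at least $1-1/(mn)$. Utilities are nonnegative, which proves part 1.

For part 2, Proposition 3.2 gives $pL+f_{\max}\ge m'/2$. Every nonzero rating is at least one, so the minority's engagement is at least $L$.

For part 3, write $N=h^s$. Each digit of a user's address is shared by $N/h$ items, so her ratings sum to $sN/h$. At $p=C_1sh\log(mn)/N$, this equals $C_1s^2\log(mn)/p$. ∎
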